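# Horizon-Free Bounds on the Drift of Value at Risk in Inventory Models with Log-Concave Demand and Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the Value at Risk (VaR) of the cost of a fixed order schedule moves as demand is observed. The Conditional Value at Risk (CVaR) of the cost decreases on average, but its VaR need not, and we ask whether the increases can accumulate over a long horizon. If the demand vector has a log-concave density, the cost is an integrable convex function of it and the confidence level β is at least 1/2, they cannot. The total absolute drift of VaR is then at most an absolute constant times log⁵(2/(1−β)) times that of CVaR, for every number of periods. Examples show that the bound is sharp up to the logarithmic factor, and that without log-concavity or without convexity the ratio can grow linearly with the horizon.

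**Keywords:** Inventory control; Value at Risk; Conditional Value at Risk; Log-concave demand; Quasimartingale; Stochastic localization

## 1 Introduction

Risk limits in inventory control are usually set before the selling season and reviewed as demand arrives. The reported risk then changes for two reasons: demand brings surprises, and the risk measure has a predictable drift of its own. A retailer who holds reserves against the reported figure needs to know how large the second effect can be.

Zhang, Xu and Wu [15] consider a retailer who fixes all orders in advance. For each period $t$ they constrain $v_t$, the expected VaR of the remaining cost given past demand. Their Proposition 3.1 asserts that $v_t$ is nonincreasing, and they use it to reduce the constraints to a single one. The corresponding statement for CVaR is true. For VaR it fails, even with two independent uniform demands (Example 5.1), because a quantile of a mixture need not dominate the average of the quantiles. This raises the question of this paper: **can the increases of expected VaR add up as the horizon grows?**

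We first review related work. Cheridito and Stadje [1] discuss the time inconsistency of VaR, and Holzmann and Eulert [4] show that information lowers CVaR on average. For one round of information, Yang and Zentefis [14] and Kolotilin and Wolitzky [6] characterize the possible laws of a posterior quantile. In particular, its mean can come arbitrarily close to the prior CVaR when the prior has a positive density on an interval. Gouriéroux, Laurent and Scaillet [3] compute the second-order effect of a small perturbation on VaR. These results control one step, and adding one-step bounds gives a bound linear in the horizon. Accumulation is a real obstacle: Prokaj and Bondici [10] prove that a conditional median process introduced by Hu and Warren [5] is not a semimartingale. We know of no earlier horizon-free bound on the total drift of a conditional quantile under shape assumptions alone.

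The main contributions are as follows. For log-concave demand, convex costs and $\beta\ge1/2$, we bound the total drift of VaR by that of CVaR, up to a factor depending only on $\beta$. The demands may be dependent and nonstationary. We deduce that, at these levels, the conditional quantiles of a convex Lipschitz functional of Brownian motion are semimartingales. We also show that neither shape assumption can be dropped. The proof uses Eldan's stochastic localization [2] to reveal demand continuously, followed by a multiscale estimate of the covariation between the distribution function and the density at the moving quantile.

Section 2 introduces the model. Section 3 proves a continuous-time estimate, and Section 4 derives the main theorem from it. Section 5 gives the examples and Section 6 concludes.

## 2 The multi-period model

### 2.1 Introduction to the model

There are $T$ periods. The initial stock $y_0$ and the orders $u_1,\dots,u_T$ are fixed, and the inventory level follows $y_t=y_{t-1}+u_t-\xi_t$. We use the following notation.

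- $\xi=(\xi_1,\dots,\xi_T)$ is the demand vector and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.
- $C_t=c_t(u_t)+f_t(y_t)\ge0$ is the ordering, holding and backorder cost of period $t$.
- $J_t=C_t+\dots+C_T$ is the remaining cost, and $J=J_1$ is assumed integrable.
- $\beta\in[1/2,1)$ is the confidence level, $\theta=1-\beta$ and $\Lambda=\log(2/\theta)$.
- $K$ is an absolute constant, which may change from line to line.

**Assumption 2.1** *The vector $\xi$ has a log-concave density, and each $f_t:\mathbb R\to\mathbb R$ is convex.*

Under this assumption $J$ is a convex function of $\xi$. It covers the truncated normal demands and quadratic penalties of [15, Examples 3.1 and 5.2], as well as correlated normal demands and linear penalties.

### 2.2 The drift of VaR and CVaR

For an integrable $Z$, VaR and CVaR are

$$\alpha_\beta(Z)=\min\{x:P(Z\le x)\ge\beta\},\qquad \phi_\beta(Z)=\min_x\{x+\theta^{-1}E(Z-x)_+\}.$$

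The second minimum is attained at $q=\alpha_\beta(Z)$; see [13]. Hence

$$\Delta(Z):=\phi_\beta(Z)-EZ=\frac\beta\theta E(Z-q)_++E(q-Z)_+\ \ge\ |EZ-q|. \tag{2.1}$$

Conditional versions are defined through conditional laws. Let

$$v_t=E[\alpha_\beta(J_t\mid\mathcal F_{t-1})],\qquad Q_t=\alpha_\beta(J\mid\mathcal F_t).$$

The *total drift* of VaR is

$$V=\sum_{t=1}^TE\big|E[Q_t-Q_{t-1}\mid\mathcal F_{t-1}]\big|. \tag{2.2}$$

**Proposition 2.1** *For any demand distribution, $\phi_\beta(J\mid\mathcal F_t)$ is a supermartingale with total drift $\Delta(J)$, and*

$$\sum_{t=1}^{T-1}(v_{t+1}-v_t)_+\le V\le2T\Delta(J).$$

**Proof.** We have $\phi_\beta(J\mid\mathcal F_t)\le Q_{t-1}+\theta^{-1}E[(J-Q_{t-1})_+\mid\mathcal F_t]$. Conditioning on $\mathcal F_{t-1}$ gives the supermartingale property. The process starts at $\phi_\beta(J)$ and ends at $J$, so its total drift is $\Delta(J)$.

Past costs are known, so $v_{t+1}-v_t=E[Q_t-Q_{t-1}]-EC_t$, which gives the first inequality. By (2.1) and the supermartingale property, $E|Q_t-E[J\mid\mathcal F_t]|\le\Delta(J)$. The second inequality follows because $E[J\mid\mathcal F_t]$ is a martingale. ■

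Our aim is to remove the factor $T$.

## 3 A continuous-time estimate

Throughout this section $\xi$ has a log-concave density supported in $[-\bar d,\bar d]^T$, and $J=g(\xi)$ with $g:\mathbb R^T\to\mathbb R$ convex. We use the Itô–Wentzell formula [7], and Tanaka's formula, the occupation formula and Doob's inequalities [12].

### 3.1 Gradual observation of demand

Fix $n\ge1$. Let $B^1,\dots,B^T$ be Brownian motions and $\zeta$ a standard normal variable, independent of each other and of $\xi$. During the time interval $[(t-1)n,tn]$ we observe the path $(z\xi_t+B^t_z)_{0\le z\le n}$ progressively. Let $(\mathcal G_r)_{0\le r\le nT}$ be the resulting filtration, and put

$$Z=J+\zeta/n,\qquad F_r(x)=P(Z\le x\mid\mathcal G_r),\qquad p_r=F_r'/\theta.$$

Primes denote derivatives in $x$. In this section $Q_r$ denotes the solution of $F_r(Q_r)=\beta$. We often omit $r$.

The posterior density of $\xi$ is the prior density times a log-concave likelihood. By Prékopa's theorem that marginals of log-concave functions are log-concave [9], each $F_r$ is log-concave. Thus $F'/F$ is nonincreasing. Since $F(Q)=\beta\ge1/2\ge\theta$,

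$$p'(Q)\le p(Q)^2,\qquad p(x')\le2p(x)\quad\text{for }Q\le x\le x'. \tag{3.3}$$

Let $\Phi$ be the standard normal distribution function. The filtering equation [8, Chapter 8] provides a $(\mathcal G_r)$-Brownian motion $W$ such that, during the $t$-th interval,

$$dF_r(x)=\theta\sigma_r(x)\,dW_r,\qquad \sigma_r(x)=\theta^{-1}\operatorname{Cov}\big(\Phi(n(x-J)),\xi_t\mid\mathcal G_r\big).$$

In particular $dp=\sigma'dW$ and $|\sigma'|\le2\bar d\,p$.

**Lemma 3.1** *We have $dQ=s\,dW+b\,dr$, where $s$ and $b$ are bounded. With $p$ and $\sigma'$ evaluated at $Q$,*

$$b\ge-\frac{|s\sigma'|}{p}-\frac12ps^2,\qquad E\int_0^{nT}ps^2\,dr\le2\Delta(Z). \tag{3.4}$$

**Proof.** Since $J$ is bounded, $Q$ stays in a fixed compact interval. On a neighbourhood of it, $p$ is bounded away from zero and each derivative of $F$ and $\sigma$ is bounded. Consider the stochastic differential equation with the locally Lipschitz coefficients

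$$s=-\sigma/p,\qquad b=-s\sigma'/p-s^2p'/(2p),$$

started at $Q_0$. By the Itô–Wentzell formula, $F_r$ is constant along its solution, so the solution is $Q$. The first inequality now follows from (3.3).

For each $x$, $\Psi_r(x)=x+\theta^{-1}E[(Z-x)_+\mid\mathcal G_r]$ is a martingale. Moreover $\Psi'(Q)=0$, $\Psi''=p$ and $d\Psi'=\sigma\,dW$. Hence $\Psi_r(Q_r)=\phi_\beta(Z\mid\mathcal G_r)$ has drift $\frac12ps^2+\sigma s=-\frac12ps^2$. Its terminal mean is at least $EZ$, which proves the second inequality. ■

It remains to control the covariation term $s\sigma'/p$.

### 3.2 The drift within one interval

**Assumption 3.1** *$\tau\le\tau'\le nT$ are stopping times, and $I$ is a $\mathcal G_\tau$-measurable compact interval of length $w>0$. For $\tau\le r\le\tau'$ we have $Q_r\in I$ and $p_r(Q_r)\ge1/(8w)$.*

In this subsection all expectations are conditional on $\mathcal G_\tau$, and

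$$\mathcal I[f]=E\int_\tau^{\tau'}f_r\,dr,\qquad A=\mathcal I[p(Q)s^2].$$

An affine change of the cost scale preserves (3.3) and the pointwise bound in (3.4), and divides both $\mathcal I[|b|]$ and $A$ by $w$. Until Proposition 3.1 we therefore take $I=[0,1]$. Then $\mathcal I[s^2]\le8A$.

At level $j\ge0$, put

$$\ell=2^{-j},\qquad x_k=k\ell,\qquad \kappa=\kappa_j=\lfloor Q/\ell\rfloor,\qquad \Lambda_j=\log\frac2{\theta\ell}.$$

Let $p_k$ and $a_k$ be the averages of $p$ and $\sigma'$ over the cell $[x_k,x_{k+1}]$. Each $p_k$ is a nonnegative martingale with $dp_k=a_k\,dW$. The ratio $F(x_{k+1})/F(x_k)$ is nonincreasing in $k$, and

$$\theta\ell p_k=F(x_{k+1})-F(x_k),\qquad \sum_kp_k=\frac1{\theta\ell},\qquad p_{k+1}\le p_k\frac{F(x_{k+1})}{F(x_k)}. \tag{3.5}$$

Define

$$\nu_k=p_k-p_{k+1},\qquad \eta_k=a_k-a_{k+1},\qquad M_k=1+p_k+p_{k+1},\qquad \rho_k=-\log(1+p_k).$$

Then $\rho_k\in[-\Lambda_j,0]$ and

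$$d\rho_k=-\frac{a_k}{1+p_k}\,dW+\frac{a_k^2}{2(1+p_k)^2}\,dr. \tag{3.6}$$

We use only cells to the right of $Q$. Set

$$X=\sup_{j\ge0,\ i\ge1}\mathcal I\left[\frac{|s\,a_{\kappa+i}|}{1+p_{\kappa+i}}\right],\qquad Y_j=\sup_{i\ge1}\mathcal I\left[\frac{|s\,\eta_{\kappa+i}|}{M_{\kappa+i}}\right],\qquad N=1+A+X.$$

These are finite, because $s$ and $a_k/p_k$ are bounded. The next three lemmas bound $N$ by a multiple of $\sqrt N$.

**Lemma 3.2** *We have $\mathcal I[|b|]\le18N$ and $X\le K\sqrt{\Lambda N}+16\sum_{j\ge1}Y_j$.*

**Proof.** As $j\to\infty$, $a_{\kappa+1}\to\sigma'(Q)$ and $p_{\kappa+1}\to p(Q)$. Since $1/p\le9/(1+p)$ for $p\ge1/8$, Fatou's lemma gives $\mathcal I[|s\sigma'(Q)|/p(Q)]\le9X$. Also $\mathcal I[b]=E[Q_{\tau'}-Q_\tau]\le1$. By (3.4),

$$\mathcal I[|b|]=\mathcal I[b]+2\mathcal I[(-b)_+]\le1+18X+A.$$

For the second claim, fix $j$ and $i\ge1$, and show levels by superscripts. For $0\le m\le j$ let $k_m=\lceil(\kappa_j+i)/2^{j-m}\rceil$, so that $k_{m-1}=\lceil k_m/2\rceil$. Writing $k=k_m$,

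$$a^m_k-a^{m-1}_{k_{m-1}}=\begin{cases}\eta^m_k/2,&k\text{ even},\\ \eta^m_k+\eta^m_{k+1}/2,&k\text{ odd}.\end{cases}$$

Every cell involved is at least as long as cell $k_j$ of level $j$, and starts no further left. By (3.3), the average of $p$ over it is at most $2p^j_{k_j}$. Telescoping gives

$$\frac{|a^j_{k_j}|}{1+p^j_{k_j}}\le\frac{2|a^0_{k_0}|}{1+p^0_{k_0}}+4\sum_{m=1}^j\left(\frac{|\eta^m_{k_m}|}{M^m_{k_m}}+\frac{|\eta^m_{k_m+1}|}{M^m_{k_m+1}}\right).$$

Multiply by $|s|$ and apply $\mathcal I$. As $Q$ varies, $k_m-\kappa_m$ takes at most two values, both at least 1. So the sum contributes at most $16\sum_mY_m$.

The index $k_0$ also takes at most two values. At level 0, (3.6) gives $\mathcal I[a_k^2/(1+p_k)^2]\le2\Lambda$. By the Cauchy–Schwarz inequality, the first term contributes at most $K\sqrt{\Lambda A}$. ■

**Lemma 3.3** *For all $j,i\ge1$,*

$$\mathcal I\left[s^2\,\frac{|\nu_{\kappa+i}|+\ell}{M_{\kappa+i}}\right]\le K\ell\Lambda_jN.$$

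**Proof.** Let $e_k(x)=(1-|x-x_k|/\ell)_+$ and $H_k(x)=\int_0^xe_k$. Consider

$$S=\sum_{k=0}^{2^j}\rho_{k+i}H_k(Q)\in[-\Lambda_j,0].$$

Each $H_k$ has a Lipschitz derivative, so Itô's formula applies. The drift of each $\rho_{k+i}$ is nonnegative, and so is $H_k(Q)$. Hence the drift of $S$ is at least

$$-\Lambda_j|b|-\frac{|s\,a_{\kappa+i}|}{1+p_{\kappa+i}}-\frac{|s\,a_{\kappa+i+1}|}{1+p_{\kappa+i+1}}+\frac{s^2\delta}{2\ell},\qquad \delta=\log\frac{1+p_{\kappa+i}}{1+p_{\kappa+i+1}}.$$

Integrating and using Lemma 3.2,

$$\mathcal I[s^2\delta]\le2\ell(\Lambda_j+18\Lambda_jN+2X).$$

Let $k=\kappa+i$. Since $F(x_k)\ge\beta\ge\theta$, (3.5) gives $p_{k+1}\le p_k(1+\ell p_k)$. Thus $\delta\ge-\ell p_k\ge-2\ell p(Q)$, and

$$|\nu_k|/M_k\le|\delta|\le\delta+4\ell p(Q).$$

The result follows from the definition of $A$ and from $\mathcal I[s^2]\le8A$. ■

**Lemma 3.4** *For all $j,i\ge1$,*

$$\mathcal I\left[\frac{\eta_{\kappa+i}^2}{(|\nu_{\kappa+i}|+\ell)M_{\kappa+i}}\right]\le\frac{K\Lambda_j^2}{\ell}\min\{1,\sqrt{\ell/\theta}\}.$$

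**Proof.** Let $L^y_k$ be the local time at $y$ of the martingale $\nu_k$, and put

$$\Gamma(y)=\sum_{k=i}^{i+2^j}E\int_\tau^{\tau'}\frac{1\{F(x_k)\ge\beta\}}{M_k}\,dL^y_k.$$

We have $F(x_{\kappa+i})\ge\beta$, $d\nu_k=\eta_k\,dW$ and $|\nu_k|\le1/(\theta\ell)$. By the occupation formula, the left side of the lemma is at most

$$\int_{|y|\le1/(\theta\ell)}\frac{\Gamma(y)}{|y|+\ell}\,dy\le4\Lambda_j\sup_y\Gamma(y).$$

It suffices to show that $\Gamma(y)\le K\Lambda_j/\ell$ and $\Gamma(y)\le K\Lambda_j/\sqrt{\theta\ell}$. By Tanaka's formula, the expected increase of $L^y_k$ between two stopping times is at most the expected absolute increment of $\nu_k$.

*First bound.* Fix $\lambda\ge1$. Cover the times at which $M_k\le\lambda$ by successive stochastic intervals. Each starts when $M_k\le\lambda$ and ends when $M_k=2\lambda$ or at $\tau'$. Since $M_k$ is a positive martingale, it reaches $2\lambda$ in such an interval with conditional probability at most $1/2$. The expected number of intervals is therefore at most 2. On each of them $|\nu_k|\le2\lambda$, so the total expected local time is at most $8\lambda$.

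Now $1\le M_k\le2/(\theta\ell)$. Summing over dyadic $\lambda$ gives, for any stopping time $\tilde\tau\in[\tau,\tau']$,

$$E\left[\int_{\tilde\tau}^{\tau'}\frac{dL^y_k}{M_k}\ \Big|\ \mathcal G_{\tilde\tau}\right]\le K\Lambda_j. \tag{3.7}$$

There are at most $2/\ell$ indices $k$, so $\Gamma(y)\le K\Lambda_j/\ell$.

*Second bound.* Let $h=\sqrt{\theta\ell}$. Let $\tau_k$ be the first time from $\tau$ on at which $F(x_{k+1})\ge(1+h)F(x_k)$, or $\tau'$ if this is earlier.

We first consider $[\tau,\tau_k]$. Only indices with $F_\tau(x_{k+1})<(1+h)F_\tau(x_k)$ contribute. By log-concavity, these are the indices from some $k^*$ on. For them, (3.5) gives $\nu_k\ge-hp_k$ on $[\tau,\tau_k]$, so $|\nu_k|$ is dominated there by the martingale $\nu_k+2hp_k$. The total expected local time is at most

$$2\sum_{k=k^*}^{i+2^j}(\nu_k+2hp_k)(\tau)\le2p_{k^*}(\tau)+\frac{4h}{\theta\ell}\le\frac{6h}{\theta\ell}=\frac6h.$$

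Next we consider $[\tau_k,\tau']$. If $\tau_k<\tau'$, then $F(x_k)\le\theta\ell p_k/h$ at time $\tau_k$. The martingale $F(x_k)$ attains $[\beta,1]$ from then on with conditional probability at most $2\theta\ell p_k(\tau_k)/h$. Apply (3.7) from the first time it does so. By optional stopping and (3.5), the total contribution is at most

$$K\Lambda_j\sum_k\frac{2\theta\ell\,E[p_k(\tau_k)]}{h}\le\frac{2K\Lambda_j}{h}.$$

Adding the two parts proves the second bound. ■

**Proposition 3.1** *Under Assumption 3.1, $\mathcal I[|b|]\le K(\Lambda^5w+A)$.*

**Proof.** We may take $I=[0,1]$. By the Cauchy–Schwarz inequality and Lemmas 3.3 and 3.4,

$$Y_j\le K(\Lambda+j)^{3/2}\min\{1,(2^{-j}/\theta)^{1/4}\}\sqrt N.$$

There are at most $K\Lambda$ levels with $2^{-j}\ge\theta$, and beyond them the minimum decays geometrically. Hence $\sum_jY_j\le K\Lambda^{5/2}\sqrt N$. Lemma 3.2 now gives

$$N\le1+A+K\Lambda^{5/2}\sqrt N.$$

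Since $N$ is finite, $N\le K(\Lambda^5+A)$. Finally, $\mathcal I[|b|]\le18N$. ■

### 3.3 The drift over the whole horizon

**Proposition 3.2** *We have $E\int_0^{nT}|b|\,dr\le K\Lambda^5\Delta(Z)$.*

**Proof.** We divide time into consecutive epochs. At the start $\tau$ of an epoch, define $z^-$, $z^+$ and $R$ by

$$F_\tau(z^-)=1-3\theta/2,\qquad F_\tau(z^+)=1-\theta/2,\qquad R=z^+-z^-.$$

The epoch ends at time $nT$, or at the first earlier time at which

$$F(z^--R)\ge1-\theta\qquad\text{or}\qquad F(z^++R)\le1-3\theta/4. \tag{3.8}$$

During the epoch $Q\in[z^--R,z^++R]$, and concavity of $\log F$ gives

$$\frac{\theta p(Q)}\beta\ge\frac{\log F(z^++R)-\log\beta}{3R}\ge\frac\theta{12R}.$$

So Assumption 3.1 holds with $w=3R$. By Proposition 3.1 and (3.4), it suffices to show that $E\sum R\le22\Delta(Z)$, the sum being over epochs. This also shows that there are finitely many epochs, since the bound on the density of $Z$ gives $R\ge\theta/n$.

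For a continuous martingale $G$ in $[0,1]$, Doob's inequality bounds the expected number of upcrossings of $[c,c']$ by

$$\frac{\min\{(1-c)G_0,\ c(1-G_0)\}}{c'-c}.$$

Put $\mu(x)=\min\{F_0(x),(1-F_0(x))/\theta\}$. There are three kinds of epoch.

- If the first condition in (3.8) ends the epoch, then $F(x)$ upcrosses $[1-3\theta/2,1-\theta]$ for every $x\in[z^--R,z^-]$. For fixed $x$, the expected number of such upcrossings is at most $3\mu(x)$.
- If the second condition ends it, then $1-F(x)$ upcrosses $[\theta/2,3\theta/4]$ for every $x\in[z^+,z^++R]$. The expected number is at most $4\mu(x)$.
- At the start of the last epoch, $1-F(x)\in[\theta/2,3\theta/2]$ for every $x\in[z^-,z^+]$. For fixed $x$, the maximal inequality shows that this ever happens with probability at most $4\mu(x)$.

Integrating over $x$ and using (2.1), with $q=\alpha_\beta(Z)$,

$$E\sum R\le11\int\mu\le11\big(E(q-Z)_++\theta^{-1}E(Z-q)_+\big)\le22\Delta(Z).\qquad■$$

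## 4 The horizon-free bound

We use two elementary facts. A log-concave distribution function cannot be constant on an interval at a level in $(0,1)$. Its $\beta$-quantile is therefore the limit of the $\beta$-quantiles of any sequence of laws converging weakly to it. Also, $|\alpha_\beta(Z)|\le E|Z|/\theta$.

**Theorem 4.1** *There is an absolute constant $K$ with the following property. Let $\xi\in\mathbb R^T$ have a log-concave density, let $g:\mathbb R^T\to\mathbb R$ be convex with $J=g(\xi)$ integrable, and let $\beta\in[1/2,1)$. Then*

$$\sum_{t=1}^TE\Big|E\big[\alpha_\beta(J\mid\mathcal F_t)\mid\mathcal F_{t-1}\big]-\alpha_\beta(J\mid\mathcal F_{t-1})\Big|\le K\log^5\!\Big(\frac2{1-\beta}\Big)\big(\phi_\beta(J)-EJ\big).$$

**Proof.** The left side is $V$. By Prékopa's theorem, the distribution function of $J$ given $\mathcal F_t$ is almost surely log-concave.

Suppose first that $\xi$ is bounded. In the construction of Section 3.1, write $\mathcal H^n_t=\mathcal G_{nt}$ and $Q^n_t=\alpha_\beta(J+\zeta/n\mid\mathcal H^n_t)$. Proposition 3.2 gives

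$$\sum_tE\big|E[Q^n_t-Q^n_{t-1}\mid\mathcal H^n_{t-1}]\big|\le K\Lambda^5\Delta(J+\zeta/n).$$

As $n\to\infty$, $\mathcal H^n_t$ increases to $\mathcal F_t\vee\sigma(B^1,\dots,B^t)$. By martingale convergence and independence, the law of $J+\zeta/n$ given $\mathcal H^n_t$ almost surely converges weakly to that of $J$ given $\mathcal F_t$. Hence $Q^n_t\to Q_t$ almost surely and boundedly. The left side above tends to $V$, and $\Delta(J+\zeta/n)\to\Delta(J)$.

In general, let $P_m$ be $P$ conditioned on $D_m=\{\xi\in[-m,m]^T\}$, for large $m$. Under $P_m$ the density of $\xi$ is still log-concave. Let $\tilde Q^m_t$ be the corresponding conditional quantiles, and put $\pi^m_t=P(D_m\mid\mathcal F_t)$. Almost surely,

$$\pi^m_t\to1,\qquad \tilde Q^m_t\to Q_t,\qquad |\tilde Q^m_t|\,\pi^m_t\le\theta^{-1}E[\,|J|\mid\mathcal F_t].$$

Let $\chi_t$ be the sign of $E[Q_t-Q_{t-1}\mid\mathcal F_{t-1}]$. By dominated convergence,

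$$V=\lim_m\sum_tE_{P_m}\big[\chi_t(\tilde Q^m_t-\tilde Q^m_{t-1})\big].$$

Apply the bounded case under $P_m$. The value of $\Delta(J)$ under $P_m$ tends to its value under $P$, which completes the proof. ■

Together with Proposition 2.1, the theorem answers our question.

**Corollary 4.1** *Under Assumption 2.1, for every horizon, every order schedule and every $\beta\in[1/2,1)$,*

$$\sum_{t=1}^{T-1}(v_{t+1}-v_t)_+\le K\Lambda^5\Delta(J).$$

*In particular, for $\varepsilon>0$, the expected VaR rises by more than $\varepsilon\Delta(J)$ in at most $K\Lambda^5/\varepsilon$ periods.*

Because the bound does not involve $T$, it survives the passage to continuous review.

**Corollary 4.2** *Let $B$ be a Brownian motion on $[0,1]$ with its usual filtration $(\mathcal B_r)$. Let $g:C[0,1]\to\mathbb R$ be convex and Lipschitz in the supremum norm, and let $\beta\in[1/2,1)$. Then $\alpha_\beta(g(B)\mid\mathcal B_r)$ has a version that is a continuous semimartingale. Its total drift along any partition is at most $K\Lambda^5\Delta(g(B))$.*

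**Proof.** Let $B^{(m)}$ be the linear interpolation of $B$ on the grid of mesh $2^{-m}$. Then $g(B^{(m)})$ is a convex function of independent normal increments, so Theorem 4.1 applies on that grid. Passing to a coarser partition cannot increase total drift.

For dyadic $r$, the law of $g(B^{(m)})$ given $\mathcal B_r$ almost surely converges weakly to that of $g(B)$. The latter is the law of $g(B_{\cdot\wedge r}+\tilde B_{(\cdot-r)_+})$ over an independent Brownian motion $\tilde B$, and is weakly continuous in $r$. Log-concavity of distribution functions is preserved by weak limits. So the quantiles converge at dyadic times, and the limit process is continuous.

All these quantiles are dominated by a multiple of $1+\sup_rE[\,\|B\|_\infty\mid\mathcal B_r]$, which is integrable. The bound therefore holds for dyadic partitions, and then for all partitions. A continuous process with this property is a quasimartingale, hence a semimartingale [11]. ■

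## 5 Examples

In all examples $y_0=0$, and the only cost is the terminal backorder penalty $f_T(y)=(-y)_+$. Thus $J_t=J$ for all $t$.

**Example 5.1** *Let $T=2$ and $u=(1,0)$. Let $\xi_1$ and $\xi_2$ be independent and uniform on $[0,2\theta]$ and $[0,1]$ respectively.*

Here $J=(\xi_1+\xi_2-1)_+$ and $P(J>0)=E\xi_1=\theta$, so $v_1=0$. On the other hand $Q_1=(\xi_1-\theta)_+$, so $v_2=\theta/4$. The schedule meets a first-period VaR limit $\gamma\in[0,\theta/4)$ and violates the same limit in the second period. This disproves [15, Proposition 3.1].

Moreover, $EJ=2\theta^2/3$ and $\phi_\beta(J)=2\theta/3$. Hence

$$v_2-v_1=\frac3{8\beta}\,\Delta(J)\ge\frac38\,\Delta(J).$$

Assumption 2.1 holds, so Theorem 4.1 and Corollary 4.1 are sharp up to the factor $K\Lambda^5$ for every $\beta\in[1/2,1)$.

**Example 5.2** *Let $u=0$, so that $J=\xi_1+\dots+\xi_T$. Let $\varepsilon>0$ be small, and let $U_0,\dots,U_{T-1}$ be independent Bernoulli variables with $P(U_0=0)=\beta+\varepsilon$. For $m\ge1$, let $P(U_m=1)$ be $2\varepsilon/\beta$ if $m$ is odd and $2\varepsilon/\theta$ if $m$ is even. The demands are $\xi_T=U_0$ and $\xi_{T-m}=1+(-1)^{m+1}U_m$.*

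Put $S_m=U_0+\sum_{k=1}^m(-1)^{k+1}U_k$. To first order, an odd term lowers $P(S_m\le0)$ by $2\varepsilon$ and an even term raises it by $2\varepsilon$. So, for fixed $T$ and $\beta$,

$$P(S_m\le0)=\beta+(-1)^m\varepsilon+O(\varepsilon^2),\qquad P(S_m\notin\{0,1\})=O(\varepsilon).$$

For small $\varepsilon$, $\alpha_\beta(S_m)$ is therefore 0 for even $m$ and 1 for odd $m$. Since

$$v_t=T-1+\alpha_\beta(S_{T-t})+O(\varepsilon),\qquad \Delta(J)=\beta+O(\varepsilon),$$

we obtain

$$\lim_{\varepsilon\to0}\frac1{\Delta(J)}\sum_{t=1}^{T-1}(v_{t+1}-v_t)_+=\frac1\beta\left\lfloor\frac{T-1}2\right\rfloor.$$

Without log-concavity, the order $T$ in Proposition 2.1 is thus attained, even with independent demands and a linear cost.

**Remark 5.1** *Write each demand in Example 5.2 as a step function of its own independent uniform variable, and observe these variables instead. The conditional laws of $J$ do not change. The underlying vector is now log-concave, but $J$ is not a convex function of it. So convexity cannot be dropped from Theorem 4.1 either.*

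## 6 Conclusion

The expected VaR of the remaining inventory cost can increase, and for general demand its increases can add up in proportion to the horizon. For log-concave demand, convex costs and $\beta\ge1/2$, their sum is bounded by a horizon-free multiple of the gap between CVaR and expected cost. The same bound holds for the total absolute drift of VaR.

We have not determined whether the factor $\log^5(2/(1-\beta))$ can be replaced by a constant. The proof also uses convexity of the cost in demand, which adaptive ordering policies may destroy. Both points are left for future research.
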